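# Over-parameterized Matrix Sensing Without the Condition Number via Alternating Preconditioned Gradient Descent with Halved Damping

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a rank-$r_\star$ matrix $X_\star\in\mathbb R^{n_1\times n_2}$ from linear measurements, using a factorization $LR^\top$ of width $r\ge r_\star$ and a random start. Alternating preconditioned gradient descent (APGD) with a small constant damping parameter was claimed to reach accuracy $\epsilon$ in $O(\log(r/\epsilon))$ iterations under the restricted isometry property (RIP). We show that it can need $\Omega(\log^{r_\star}(1/\epsilon))$ iterations, however small the RIP constant is. We then change the damping: it acts on one factor only, and is halved whenever the loss allows. The resulting method has no tuning parameter besides $r$, and uses no spectral step and no injected noise. We prove that it reaches relative accuracy $\epsilon$ in $O(\log(1/\epsilon))+\mathrm{poly}(r_\star)\log(n_1+n_2)$ iterations, under an RIP constant that depends on $r_\star$ alone. For bounded $r_\star$, it therefore needs only $O((n_1+n_2)r)$ Gaussian measurements. The condition number appears in neither bound, not even inside a logarithm.

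## 1 Introduction

In low-rank matrix sensing one observes

$$y=\mathcal A(X_\star)=(\langle A_i,X_\star\rangle)_{i=1}^m,\tag{1}$$

where $X_\star\in\mathbb R^{n_1\times n_2}$ has rank $r_\star$. The factorized approach fixes a width $r\ge r_\star$ and minimizes

$$f(L,R)=\tfrac12\|\mathcal A(LR^\top)-y\|_2^2,\qquad L\in\mathbb R^{n_1\times r},\ R\in\mathbb R^{n_2\times r}.\tag{2}$$

Write $n=n_1+n_2$ and $\kappa=\sigma_1(X_\star)/\sigma_{r_\star}(X_\star)$. Gradient methods for (2) face three difficulties.

- **Ill-conditioning.** Preconditioning removes $\kappa$ from the local rate, but the known sample bounds remain polynomial in $\kappa$. Xu et al. (2023) describe the removal of this dependence as an open problem.
- **Over-parameterization.** For $r>r_\star$ the preconditioners can degenerate near the solution, so they are usually damped.
- **Initialization.** A random start can lead through several saddle points, and time spent near one can greatly lengthen the stay near the next (Du et al., 2017).

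The paper *Efficient Over-parameterized Matrix Sensing via Alternating Preconditioned Gradient Descent*, cited as [APGD], addresses them with the iteration

$$\begin{aligned}L_{t+1}&=L_t-\eta\nabla_Lf(L_t,R_t)(R_t^\top R_t+\alpha I)^{-1},\\ R_{t+1}&=R_t-\eta\nabla_Rf(L_{t+1},R_t)(L_{t+1}^\top L_{t+1}+\alpha I)^{-1}.\end{aligned}\tag{3}$$

Its main theorem asserts a $\kappa$-free linear rate from a Gaussian start when $\delta_{2r}\le\sqrt2-1$, $0<\eta<2/(1+\delta_{2r})$ and $\alpha$ is at most of order $\epsilon^2$. Theorem 3 below shows that this assertion is false. This leaves the question: **can an alternating preconditioned method converge linearly from a random start, with both its sample size and its iteration count free of $\kappa$?**

### 1.1 OUR CONTRIBUTION

We answer the question with the following form of APGD.

---
**Algorithm 1** APGD with halved damping

**Input:** $y$, $\mathcal A$, width $r$.

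**Initialization:** $L_0=0$; $R_0$ has i.i.d. $N(0,1)$ entries; $\alpha_0=\frac12\|y\|_2^2$.

**for** $t=0,1,2,\dots$ **do**

1. $L_{t+1}=L_t-\nabla_Lf(L_t,R_t)\,(R_t^\top R_t)^{-1}$
2. $R_{t+1}=R_t-\nabla_Rf(L_{t+1},R_t)\,\big(L_{t+1}^\top L_{t+1}+\alpha_t(R_t^\top R_t)^{-1}\big)^{-1}$
3. $\alpha_{t+1}=\alpha_t/2$ if $f(L_{t+1},R_{t+1})\le\alpha_t/2$; otherwise $\alpha_{t+1}=\alpha_t$

---

When $R_t$ has orthonormal columns, line 2 is the second update of (3) with $\eta=1$ and $\alpha=\alpha_t$. The cost per iteration has the same order as that of (3).

**Theorem 1.** *(Informal) If $\delta_{2r}\le1/\mathrm{poly}(r_\star)$, then with high probability Algorithm 1 reaches relative error $\epsilon$ in $O(\log\frac1\epsilon)+\mathrm{poly}(r_\star)\log n$ iterations, for every $\kappa$.*

Our contributions are the following.

- We prove global linear convergence under an RIP condition that does not involve $\kappa$, $n$ or $\epsilon$.
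- We prove that (3) has no such guarantee over the parameter range stated in [APGD].
- We show that the randomness of the starting point survives a whole chain of saddle points. The argument reduces this to one estimate for the linearized iteration.

Table 1: Guarantees for factorized gradient methods, up to constants, with $\ell=1+\log r_\star$.

| method | over rank | init. | asymmetry | Gaussian measurements | iterations |
|---|---|---|---|---|---|
| Tong et al. (2021) | ✗ | spectral | ✓ | $nr_\star^2\kappa^2$ | $\log\frac1\epsilon$ |
| Li & Huang (2026) | ✗ | spectral | ✓ | $nr_\star\kappa^2$ | $\log\frac1\epsilon$ |
| Liu et al. (2025) | ✓ | spectral | ✓ | $nr^2\kappa^2$ | $\log\frac1\epsilon$ |
| Xu et al. (2023) | ✓ | small random | ✗ | $nr_\star^2\,\mathrm{poly}(\kappa)$ | $\log\kappa\log(\kappa n)+\log\frac1\epsilon$ |
| Theorem 2 | ✓ | random | ✓ | $nr\,r_\star^8\ell^4$ | $r_\star^3\ell^2\log n+\log\frac1\epsilon$ |

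## 2 RELATED WORK

**Ill-conditioning.** ScaledGD has a $\kappa$-free rate after spectral initialization (Tong et al., 2021). Li & Huang (2026) made its sample size linear in the rank, while keeping a factor $\kappa^2$. Singular value projection (Jain et al., 2010) and stagewise alternating minimization (Jain et al., 2013) do have $\kappa$-free RIP conditions, but they repeatedly compute truncated SVDs of full-size matrices.

**Over-parameterization.** Tying the damping to the residual is the Levenberg–Marquardt idea. Zhang et al. (2021) used it for over-parameterized sensing, and Zhang et al. (2024) used geometrically decaying damping. Those results are local. The global variant of Zhang et al. (2023) injects perturbations. Liu et al. (2025) analyze undamped APGD from a spectral start and leave its global convergence open.

**Initialization.** Guarantees from small random starts (Xu et al., 2023; Soltanolkotabi et al., 2023) and for weight normalization (Wei et al., 2025) need an RIP constant that decays polynomially in $\kappa$. Lee & Stöger (2023) treat alternating least squares at rank one. Jia et al. (2024) state a global rate for a different, approximate Gauss–Newton iteration.

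Our proof borrows four ideas:

- Alternating methods can be read as perturbed subspace iterations (Jain et al., 2013; Hardt, 2014).
- The region trapped near a saddle can be shown to be thin by comparing two runs (Jin et al., 2017).
- Linearized dynamics can be inverted through exponential dichotomies, as in shadowing theory (Palmer, 1988).
- Rayleigh quotients are almost monotone under perturbed symmetric dynamics (Agmon & Nirenberg, 1967).

## 3 MAIN RESULTS

### 3.1 PRELIMINARIES

**Notations.** Put $k=r_\star$ and $\ell=1+\log k$, with $1\le k\le r\le\min\{n_1,n_2\}$. Let $X_t=L_tR_t^\top$, $E_t=X_t-X_\star$, $f_t=f(L_t,R_t)$ and $\mathcal N=I-\mathcal A^*\mathcal A$. The spectral norm is $\|\cdot\|$, and projectors are orthogonal. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Definition 3.1.** *The RIP constant $\delta_{2r}$ is the least number such that $\big|\|\mathcal A(M)\|_2^2-\|M\|_F^2\big|\le\delta_{2r}\|M\|_F^2$ whenever $\operatorname{rank}M\le2r$.*

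**Lemma 1** (Candès & Plan, 2011). *Let $\delta\in(0,1)$. If the $A_i$ have i.i.d. $N(0,1/m)$ entries and $m\ge C\delta^{-2}nr$, then $\delta_{2r}\le\delta$ with probability at least $1-e^{-n}$.*

**Assumption 1.** *$\delta_{2r}\le\delta:=c_0/(k^4\ell^2)$, where $c_0$ is a sufficiently small absolute constant.*

We use the norm $\|M\|_{(r)}=(\sum_{i\le r}\sigma_i(M)^2)^{1/2}$. It satisfies $\|AMB\|_{(r)}\le\|A\|\|M\|_{(r)}\|B\|$. By polarization, $|\langle\mathcal N(M),M'\rangle|\le\delta\|M\|_F\|M'\|_F$ when both ranks are at most $r$. Splitting an SVD into blocks gives

$$\|M\|_F\le\sqrt j\,\|M\|_{(r)},\qquad\|\mathcal N(M)\|_{(r)}\le\sqrt j\,\delta\|M\|_F\qquad\text{if }\operatorname{rank}M\le jr.\tag{4}$$

### 3.2 MAIN THEOREM

**Theorem 2.** *Fix $X_\star$ of rank $r_\star$, an operator $\mathcal A$ satisfying Assumption 1, and $p\in(0,1)$. Let $T_0=Cr_\star^3\ell^2\log(n/p)$. With probability at least $1-p$ over $R_0$, Algorithm 1 satisfies, for all $t\ge0$,*

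$$f_t\le2^{-(t-T_0)/2}f_0,\qquad\|L_tR_t^\top-X_\star\|_F\le2\cdot2^{-(t-T_0)/4}\|X_\star\|_F.$$

**Remark 3.1 (Iteration complexity).** Relative error $\epsilon$ is reached within $T_0+4\log_2(2/\epsilon)$ iterations. The accuracy is not an input, and the iterates converge to $X_\star$ exactly.

**Remark 3.2 (Sample complexity).** By Lemma 1, $m\ge Cnr\,r_\star^8\ell^4$ Gaussian measurements suffice. For bounded $r_\star$ this is a constant multiple of the number of parameters in (2).

**Remark 3.3 (Limitations).** The theorem covers unit step size and noiseless data. It does not reach an RIP constant independent of $r_\star$, and we do not claim that the powers of $r_\star$ are optimal. When $\kappa$ is small and $r_\star$ or $r$ is large, other bounds in Table 1 can be smaller.

## 4 PROOF SKETCH

This section states the intermediate results. Complete proofs are in the appendices.

### 4.1 SLOW CONVERGENCE WITH CONSTANT DAMPING

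**Theorem 3.** *Fix $r\ge k\ge1$, $\delta'\in(0,1)$ and a scale $\varsigma>0$. There is $c'>0$ such that, for arbitrarily small $\epsilon$, there are a number $\alpha_\epsilon>0$ and an instance with*

$$r_\star=k,\quad\delta_{2r}\le\delta',\quad\|X_\star\|=1,\quad\kappa\le1/\epsilon,\quad n_1=n_2\le\epsilon^{-4}$$

*with the following property. Run (3) with $\eta=1$ and any $\alpha\in[0,\alpha_\epsilon]$, from factors with i.i.d. $N(0,\varsigma^2/(n_1+r))$ entries. With probability at least $0.9$, $\|X_t-X_\star\|_F>\epsilon$ for all $t\le c'\log^k(1/\epsilon)$.*

For $k\ge2$ this contradicts Theorem 2 of [APGD]. The proof there breaks at its inequality (8), which uses $\|MB\|_F\ge\sigma_{\min}(B)\|M\|_F$ for a tall matrix $B$.

In our example, the unused columns follow the measurement error while one singular direction is being found. They lose their overlap with the directions still to be found. Damping at the level of the loss slows this drift.

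### 4.2 CONVERGENCE ANALYSIS

A *schedule* is a sequence with $\alpha_0=f_0$ and $\alpha_{s+1}\in\{\alpha_s,\alpha_s/2\}$. Define

$$\bar X_s=X_\star/\sqrt{\alpha_s},\qquad D_s=(I+\bar X_s^\top\bar X_s)^{-1},\qquad D_{-1}=I,\qquad S_s=(D_sD_{s-1})^{1/2}.$$

We use a basis of right singular vectors of $X_\star$, with singular values $\sigma_a$ and $\sigma_a=0$ for $a>k$. Then $S_s$ is diagonal, with entries $S_s(a)\in(0,1]$.

For an invertible $M$ and a projector $\Pi$, let $M*\Pi$ be the projector onto $M(\operatorname{range}\Pi)$. Let $Q_s$ project onto $(\operatorname{range}R_s)^\perp$. The *state* of a run is $x_s=(\Pi_s,Z_s)$, where

$$\Pi_s=D_{s-1}^{-1/2}*Q_s,\qquad Z_s=\mathcal N(E_s)/(\delta\sqrt{\alpha_s}).$$

Thus $\Pi_0$ is Haar distributed and $Z_0$ is deterministic. A pair $(\Pi,Z)$, with $\Pi$ a projector of corank $r$, is *admissible at time $s$* if $\|\bar X_s(D_{s-1}^{1/2}*\Pi)\|_F\le2$ and $\|Z\|_{(r)}\le4$.

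In these coordinates the algorithm is a small perturbation of subspace iteration, uniformly in $\kappa$.

**Lemma 2.** *For each schedule there are maps $G_s:(\Pi,Z)\mapsto(\Pi',Z')$ on admissible pairs with the following properties.*

*(a) Their first and second derivatives are bounded by $Cn^C$. With $\Omega=\Pi'-S_s*\Pi$, any two admissible pairs satisfy*

$$\begin{gathered}\|\Omega\|_F\le C\delta,\qquad\|\Omega-\tilde\Omega\|_F\le C\delta\big(\|\Pi-\tilde\Pi\|_F+\|Z-\tilde Z\|_{(r)}\big),\\ \|Z'-\tilde Z'\|_{(r)}\le C\|\Pi-\tilde\Pi\|_F+C\delta\|Z-\tilde Z\|_{(r)}.\end{gathered}\tag{5}$$

*(b) If $R_0$ has full rank, Algorithm 1 is well defined and $f_{s+1}\le f_s\le\alpha_s$. For the schedule of the run, all pairs within distance $c$ of $x_s$ are admissible, and $x_{s+1}=G_s(x_s)$.*

*(c) If $\alpha_{s-1}=\alpha_s$, then $\|S_s*\Pi_s-\Pi_s\|\le C\delta+C\sqrt{(f_s-f_{s+1})/\alpha_s}$.*

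Since $f_t\le\alpha_t$, it suffices to count the steps that do not halve the damping. We do so in two stages.

#### 4.2.1 STAGE 1: LOCATING THE SLOW STEPS

For a large absolute constant $C_1$, let

$$\nu(\alpha)=\#\{a:\ 1/(4k)\le\sigma_a^2/\alpha\le C_1\}.$$

Each nonzero singular value is counted at $O(\ell)$ of the levels $\alpha=2^{-i}\alpha_0$. Summing over levels gives

$$\sum\nu(\alpha)\le Ck\ell,\qquad\sum\nu(\alpha)^2\le Ck^2\ell.\tag{6}$$

When $\nu(\alpha)\ge1$, put $\gamma=\gamma(\alpha)=1/(50\nu(\alpha))$.

**Lemma 3.** *If $\alpha_{s+1}=\alpha_s$, then $\nu(\alpha_s)\ge1$. If also $\alpha_{s-1}=\alpha_s$, then $\|\Pi_s(I-S_s)\Pi_s\|\ge4\gamma$.*

#### 4.2.2 STAGE 2: EXCLUDING LONG STALLS

Let $c_1$ be a small absolute constant. A run *stalls at $t\ge1$ for $K\ge1$ steps* if

$$\alpha_{t-1}=\dots=\alpha_{t+K}=:\alpha,\qquad f_t-f_{t+1}\le c_1\gamma^2\alpha,\qquad f_t-f_{t+K}\le c_1\gamma\alpha.$$

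For such a stall put $\tau_{ab}=S_t(a)/\max\{S_t(b),1/10\}$. Let $\mathcal U$ be the space of matrices supported on the entries with $\tau_{ab}\ge1+\gamma$. These are the unstable directions.

Near the state $x_s$ of a given run we use the chart

$$w_s=(\xi_s,z_s)\longmapsto\big((I+\xi_s)*\Pi_s,\ Z_s+z_s\big).$$

Here $\xi_s$ lies in the range of $\pi_s(H):=(I-\Pi_s)H\Pi_s$, and $z_0=0$. Let $J_s$ be the derivative of $G_s$ at $x_s$ in these charts, and set

$$\mathcal D(w_0,\dots,w_t)=(w_{s+1}-J_sw_s)_{0\le s<t}.$$

Finally, put

$$\beta=\frac{c_2}{k^2\ell},\qquad\Lambda_t=(C_3n(t+1))^{C_3}e^{2\beta t}.$$

The constants are chosen in this order: $C_1$ and the constant $C_2\ge1$ below, then $c_1$, then $c_2$, and last $C_3$ and $c_0$.

**Lemma 4.** *Along every run, $\mathcal D$ has a right inverse of Euclidean operator norm at most $\Lambda_t$. If the run stalls at $t$, then $\ker\mathcal D$ contains a vector $e$ of norm at most $\Lambda_t$ whose last block $(\xi,z)$ satisfies*

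$$\|\xi\|_F\ge0.9,\qquad\operatorname{dist}_F(\xi,\mathcal U)\le0.1,\qquad\|z\|_{(r)}\le C_2.$$

So a change in the starting point can still move the state in an unstable direction at time $t$. Two runs separated in that direction cannot both stall for long.

**Lemma 5.** *Suppose that two runs share their schedule up to time $t$, and both stall at $t$ for $K$ steps. Put $\xi_s=(I-\Pi_s)\tilde\Pi_s$ and $z_s=\tilde Z_s-Z_s$. If $\operatorname{dist}_F(\xi_t,\mathcal U)\le\frac14\|\xi_t\|_F$ and $\|z_t\|_{(r)}\le2C_2\|\xi_t\|_F$, then $\|\xi_t\|_F\le C\sqrt n\,e^{-\gamma K/8}$.*

The right inverse in Lemma 4 also shows that the set of trajectories is nearly flat at small scales, with nearly uniform probability density. This turns Lemma 5 into a probability bound.

**Lemma 6.** *Fix $t$, $K$ and a schedule up to time $t$. The probability that the run has this schedule and stalls at $t$ for $K$ steps is at most $\Lambda_t^{14}e^{-\gamma K/8}$.*

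A stall at time $t$ therefore lasts at most a small fraction of $t$, plus logarithmic terms. Summing these durations proves Theorem 2.

## 5 CONCLUSION

With small constant damping, randomly initialized APGD need not converge at a uniform linear rate under any fixed RIP constant. With one-sided damping that follows the loss, it does so under an RIP condition depending only on the true rank. It remains open whether an absolute RIP constant suffices for Algorithm 1.

## REFERENCES

- [APGD] Efficient over-parameterized matrix sensing via alternating preconditioned gradient descent. Manuscript.
- Agmon, Nirenberg (1967). Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space. *CPAM*.
- Candès, Plan (2011). Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inf. Theory*.
- Du et al. (2017). Gradient descent can take exponential time to escape saddle points. *NeurIPS*.
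- Hardt (2014). Understanding alternating minimization for matrix completion. *FOCS*.
- Jain, Meka, Dhillon (2010). Guaranteed rank minimization via singular value projection. *NeurIPS*.
- Jain, Netrapalli, Sanghavi (2013). Low-rank matrix completion using alternating minimization. *STOC*.
- Jia et al. (2024). Globally Q-linear Gauss–Newton method for overparameterized non-convex matrix sensing. *NeurIPS*.
- Jin et al. (2017). How to escape saddle points efficiently. *ICML*.
- Lee, Stöger (2023). arXiv:2204.11516.
- Li, Huang (2026). arXiv:2604.00060.
- Liu, Han, Tang, Tang, Wang (2025). arXiv:2502.00463.
- Palmer (1988). Exponential dichotomies, the shadowing lemma and transversal homoclinic points. *Dynamics Reported*.
- Soltanolkotabi, Stöger, Xie (2023). arXiv:2303.14244.
- Tong, Ma, Chi (2021). arXiv:2005.08898.
- Wei, Zhang, Li, He (2025). arXiv:2510.01175.
- Xu, Shen, Chi, Ma (2023). arXiv:2302.01186.
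- Zhang, Fattahi, Zhang (2021; 2023). arXiv:2504.09708; arXiv:2206.03345.
- Zhang et al. (2024). Fast and accurate estimation of low-rank matrices from noisy measurements via preconditioned non-convex gradient descent. *AISTATS*.

## A PROOF OF THEOREM 3

**The instance.** Let $d$ be a large multiple of $2^k$ and let $n_1=n_2=k+d$. Choose symmetric $d\times d$ matrices $B_1,\dots,B_k$ with $B_j^2=I$ and $B_iB_j=-B_jB_i$ for $i\ne j$. Tensor products of the two real Pauli matrices and identities provide them. Then $B(\omega)=\sum_j\omega_jB_j$ is $\|\omega\|_2$ times an orthogonal matrix.

Embed each $B_j$ as the lower right block. With $\zeta=\delta'/(10r)$, set

$$\mathcal A(M)=\operatorname{vec}\Big(M+\zeta\sum_j\langle B_j,M\rangle e_je_j^\top\Big),\qquad X_\star=\sum_j\sigma_je_je_j^\top,\qquad\sigma_j=d^{-(j-1)/(4k)}.$$

For $\|\omega\|_2=1$ and $\operatorname{rank}M\le2r$ we have $\langle B(\omega),M\rangle\le\sqrt{2r}\|M\|_F$. Hence $\delta_{2r}\le3\zeta\sqrt{2r}\le\delta'$. Put $\epsilon=d^{-1/4}/3$.

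**The recursion for $\alpha=0$.** Let $X^{(s)}$ be the product of the factors after $s$ half-steps, and let $b_j=\langle B_j,X^{(s)}\rangle$. Direct calculation gives

$$Y_s:=X^{(s)}-\mathcal A^*\mathcal A(X^{(s)}-X_\star)=\operatorname{diag}(a)\oplus B(\omega),$$

where $a_j=\sigma_j-\zeta b_j$ and $\omega_j=\zeta(a_j-X^{(s)}_{jj})$.

Let $P_s$ project onto the range of $Y_{s-1}\cdots Y_0R_0$. Then $X^{(s+1)}$ is $Y_sP_s$ for even $s$ and $P_sY_s$ for odd $s$. In both cases anticommutation gives

$$X^{(s+1)}_{jj}=a_j(P_s)_{jj},\qquad\langle B_j,X^{(s+1)}\rangle=q\,\omega_j,$$

where $q\in[0,r]$ is the trace of the lower block of $P_s$.

Let $g_1,\dots,g_k$ be the first rows of $R_0$, and let $G$ be the remaining block. With probability tending to one as $d\to\infty$,

$$|X^{(0)}_{jj}|,\ |\langle B_j,X^{(0)}\rangle|\le\sigma_j/10,\qquad\|g_j\|\le d^{-1/4}\sigma_{\min}(G).$$

Indeed, the first two quantities and $\|g_j\|$ have second moments $O(1/d)$, while $G^\top G\to\varsigma^2I$ in probability.

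On this event, induction gives $|b_j|\le\sigma_j$, $|X^{(s)}_{jj}|\le2\sigma_j$, $|a_j-\sigma_j|\le\zeta\sigma_j$ and $|\omega_j|\le4\zeta\sigma_j$. Let $s_j\le\infty$ be the first time with $(P_s)_{jj}>1/2$. For $s\le s_j$,

$$X^{(s)}_{jj}\le0.55\sigma_j,\qquad\omega_j\ge\zeta\sigma_j/3.\tag{7}$$

In particular $Y_s$ is invertible, and the iteration is defined, up to time $\max_js_j$.

**The delays.** Let $h_j(s)$ be the product of the ratios $a_j/\|\omega\|_2$ over the times before $s$. The range of $P_s$ is the column space of a matrix whose first rows are $h_j(s)g_j$ and whose lower block is an orthogonal matrix times $G$. Therefore

$$(P_s)_{jj}\le h_j(s)^2d^{-1/2}.$$

Put $\chi=6/\zeta$. By (7), $h_1(s)\le\chi^s$ for $s\le s_1$, so $s_1\ge\log d/(8\log\chi)$ for large $d$. Also by (7),

$$h_{j+1}(s)\le\chi^sd^{-\min(s,s_j)/(4k)}\qquad(s\le s_{j+1}).$$

If $s_{j+1}$ is finite, then $h_{j+1}(s_{j+1})>1$. For large $d$ this forces $s_{j+1}>s_j$, and then $s_{j+1}\ge s_j\log d/(4k\log\chi)$.

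Thus $s_k=\Omega(\log^kd)$. Until that time the error is at least $0.45\sigma_k>\epsilon$. These finitely many iterates are continuous in $\alpha$ at $0$, so dominated convergence gives the claim for all sufficiently small $\alpha$. ∎

## B PROOF OF LEMMA 2

**The maps.** Drop the index $s$. For an admissible pair put $Q=D_{s-1}^{1/2}*\Pi$ and $N=\delta Z$. Define

$$\begin{aligned}&E_h=-\bar XQ+N(I-Q),\qquad X_h=\bar X+E_h,\qquad N_h=\mathcal N(E_h),\\ &\Gamma=(I+X_hX_h^\top)^{-1},\qquad E'=\Gamma E_h+(I-\Gamma)N_h,\\ &\Delta=D^{1/2}(\bar X^\top N_h+N^\top\bar X+N^\top N_h)D^{1/2},\\ &\Pi'=(I+\Delta)^{-1}*(S*\Pi),\qquad Z'=\delta^{-1}\sqrt{\alpha_s/\alpha_{s+1}}\;\mathcal N(E').\end{aligned}\tag{8}$$

Both $X_h=(\bar X+N)(I-Q)$ and $I-\Gamma$ have rank at most $r$. Hence $E_h$ and $E'$ have rank at most $3r$, and (4) gives

$$\|E_h\|_F,\ \|E'\|_F\le\|\bar XQ\|_F+C\delta.\tag{9}$$

**Part (a).** For $v\in\operatorname{range}Q$, admissibility gives $\|D_{s-1}^{-1/2}v\|\le\|D^{-1/2}v\|\le\sqrt5\|v\|$. By Cauchy–Schwarz, $\|D^{1/2}v\|\ge\|v\|/\sqrt5$. Taking $u=D_{s-1}^{-1/2}v$ yields

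$$\|D_{s-1}^{1/2}u\|\ge\|u\|/\sqrt5,\qquad\|Su\|\ge\|u\|/5\qquad(u\in\operatorname{range}\Pi).\tag{10}$$

Call a matrix function on admissible pairs *tame* if:

- its spectral norm is at most $C$;
- its increments, measured in $\|\cdot\|_{(r)}$, are at most $C(\|\Pi-\tilde\Pi\|_F+\|N-\tilde N\|_{(r)})$;
- its first two derivatives are at most $Cn^C$.

Sums and products of tame functions are tame. So are their inverses, when bounded by $C$, because $A^{-1}-\tilde A^{-1}=A^{-1}(\tilde A-A)\tilde A^{-1}$. By (4), $\delta^{-1}\mathcal N$ preserves tameness of functions with rank $O(r)$ and bounded Frobenius norm. For the derivative bounds, note that (4) bounds $\delta^{-1}\mathcal N$ by $n$ on all matrices.

We use the formula

$$M*\Pi=M\Pi(\Pi M^\top M\Pi+I-\Pi)^{-1}\Pi M^\top.\tag{11}$$

By (10), $Q$ and $S*\Pi$ are tame. So is $\bar XQ$, because $\|\bar X_sD_{s-1}^{1/2}\|\le2$. For $s=0$ this last bound follows from the RIP and $\alpha_0=f_0$. Hence $E_h$ and $N_h/\delta$ are tame.

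The matrix $\Gamma$ is a block of the inverse of $\begin{pmatrix}I&X_h\\-X_h^\top&I\end{pmatrix}$. This matrix is the identity plus a skew-symmetric matrix, so its inverse has norm at most one. Its increments and derivatives come only from $E_h$. Hence $\Gamma$, $E'$ and $Z'$ are tame, which proves the last bound in (5).

Since $\|\bar XD^{1/2}\|\le1$, we have $\|\Delta\|_{(r)}\le C\delta$ and

$$\|\Delta-\tilde\Delta\|_{(r)}\le C\delta(\|\Pi-\tilde\Pi\|_F+\|Z-\tilde Z\|_{(r)}).$$

Expand (11) for $\Pi'$, using $(I+A)^{-1}=I-A(I+A)^{-1}$. This writes $\Omega$ as a bounded number of products of tame factors, each containing $\Delta$ or $\Delta^\top$. As $\operatorname{rank}\Omega\le2r$, the remaining bounds follow from (4).

**Part (b).** Assume inductively that $R_s$ has full rank and $f_s\le\alpha_s$. Then $\|E_s\|_F\le1.5\sqrt{\alpha_s}$. Since $X_sQ_s=0$,

$$\|\bar XQ_s\|_F\le1.5,\qquad\|Z_s\|_{(r)}\le3.$$

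So $x_s$ is admissible. Tameness of $\bar XQ$ and continuity along a shortest path give admissibility within distance $c$.

Algorithm 1 commutes with $(L,R)\mapsto(LM^{-\top},RM)$ for invertible $M$. To analyze one step we may therefore take $R=R_s$ orthonormal. We also rescale so that $\alpha_s=1$.

Put $Y=\bar X+N$ and $Y_h=\bar X+N_h$. Line 1 gives $L:=L_{s+1}=YR$, so $LR^\top=X_h$. Line 2 gives

$$R_{s+1}=R+(Y_h-X_h)^\top L(L^\top L+I)^{-1}=(I+Y_h^\top Y)R(L^\top L+I)^{-1}.$$

The first expression shows $E_{s+1}=E'$. Moreover $I+Y^\top Y_h=D^{-1/2}(I+\Delta)D^{-1/2}$ is invertible. By the second expression, $R_{s+1}$ has full rank and

$$Q_{s+1}=\big(D^{1/2}(I+\Delta)^{-1}D^{1/2}\big)*Q_s.$$

This proves $x_{s+1}=G_s(x_s)$. Expanding the quadratic loss in each half-step gives

$$f_s-f_{s+1}\ge\tfrac{1-\delta}2\big(\|X_h-X_s\|_F^2+\|X_{s+1}-X_h\|_F^2\big)+\|R_{s+1}-R\|_F^2.\tag{12}$$

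So $f_{s+1}\le f_s$, and line 3 ensures $f_{s+1}\le\alpha_{s+1}$.

**Part (c).** Here $D_{s-1}=D$. We have $\Pi_s=D^{-1/2}Q_sD^{1/2}\Pi_s$ and $(I-\Pi_{s+1})D^{-1/2}Q_{s+1}=0$. Therefore

$$\begin{aligned}\|(I-\Pi_{s+1})\Pi_s\|_F&\le\|D^{-1/2}(Q_s-Q_{s+1})\|_F\\&\le\|Q_s-Q_{s+1}\|_F+\|E_sQ_s-E_{s+1}Q_{s+1}\|_F.\end{aligned}$$

Projectors of equal rank satisfy $\|\Pi-\tilde\Pi\|_F=\sqrt2\|(I-\Pi)\tilde\Pi\|_F$. In particular $\|Q_s-Q_{s+1}\|_F\le\sqrt2\|R_{s+1}-R\|_F$. Now (12) gives $\|\Pi_{s+1}-\Pi_s\|_F\le C\sqrt{f_s-f_{s+1}}$, and (5) finishes the proof. ∎

## C PROOF OF STAGE 1 (LEMMA 3)

Put $u_a=\sigma_a^2/\alpha_s$, and let $P$ project onto the coordinates with $u_a>C_1$. We first show

$$\|\bar X_sPQ_s\|_F\le1/4.\tag{13}$$

For $s=0$ we have $P=0$. For $s\ge1$, (10) and (5) give

$$\|\bar X_sPQ_s\|_F\le C\|P\Pi_s\|_F\le C\|PS_{s-1}\Pi_{s-1}\|_F+C\delta.$$

Since $S_{s-1}\Pi_{s-1}=D_{s-1}^{1/2}Q_{s-1}D_{s-2}^{1/2}\Pi_{s-1}$,

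$$\|PS_{s-1}\Pi_{s-1}\|_F\le\|PQ_{s-1}\|_F\le\sqrt{2/C_1}\,\|\bar X_{s-1}Q_{s-1}\|_F.$$

This proves (13) for large $C_1$.

If $\alpha_{s+1}=\alpha_s$, then $\|E_{s+1}\|_F^2>\alpha_s/(1+\delta)$. By (9),

$$\sum_au_a\|Q_se_a\|^2=\|\bar X_sQ_s\|_F^2\ge0.81.$$

Terms with $u_a<1/(4k)$ contribute at most $1/4$. By (13), terms with $u_a>C_1$ contribute at most $1/16$. Hence $\nu\ge1$ and $\|\bar X_sQ_s\|^2\ge0.49/\nu$.

Choose a unit $v\in\operatorname{range}Q_s$ attaining this norm. If $\alpha_{s-1}=\alpha_s$, then $S_s=D_s$, and $u=D_s^{-1/2}v$ lies in $\operatorname{range}\Pi_s$. It satisfies $\|u\|^2\le5$ and $u^\top(I-S_s)u=\|\bar X_sv\|^2$. Its Rayleigh quotient is thus at least $4\gamma$. ∎

## D PROOF OF STAGE 2

### D.1 PROOF OF LEMMA 4

**Step 1: a gap.** Put $g=\beta/(C_4k^2\ell)$, with $C_4$ large depending on $c_2$. We claim that some $\lambda\in[\beta,2\beta]$ satisfies

$$\big|\lambda+\log(S_s(a)/S_s(b))\big|\ge g\qquad\text{for all }s,a,b.\tag{14}$$

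If $\sigma_a\le\sigma_b$, the logarithm is nonnegative and (14) holds. Suppose $\sigma_a>\sigma_b$, and let

$$h(\alpha)=\log\frac{\alpha+\sigma_a^2}{\alpha+\sigma_b^2}.$$

Then $-\log(S_s(a)/S_s(b))=\frac12(h(\alpha_s)+h(\alpha_{s-1}))$, where $h(\alpha_{-1}):=0$. This is nondecreasing in $s$. Apart from $s=0$, each level $\alpha$ produces at most two values, both in $[h(2\alpha),h(\alpha)]$.

- If $\alpha\ge\sigma_a^2/g$, these values lie in $[0,g]$.
- If $\alpha\le g\sigma_a^2/4$ and $\sigma_b^2\ge\sigma_a^2/2$, they lie within $g$ of $h(0)$.
- If $\alpha\le g\sigma_a^2/4$ and $\sigma_b^2<\sigma_a^2/2$, they are at least $\log(4/3)>3\beta$.

Only $O(\log(1/g))$ levels remain. There are at most $(k+1)^2$ distinct pairs $(\sigma_a,\sigma_b)$. So the excluded values of $\lambda$ have measure at most $Ck^2g\log(1/g)<\beta$, which proves the claim.

By the choice of $c_0$, the ratio $\delta/g$ is as small as we wish.

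**Step 2: the diagonal equation.** For sequences indexed by $s\le t$, define

$$\|w\|_*=\max_se^{-\lambda(t-s)}(\|\xi_s\|_F+\|z_s\|_{(r)}).$$

For a sequence of square matrices use the Frobenius term alone. Given $F_1,\dots,F_t$, we solve

$$H_{s+1}=S_sH_sS_s^{-1}+F_{s+1}\qquad\text{with}\qquad\|H\|_*\le(C/g)\|F\|_*.\tag{15}$$

After weighting, entry $(a,b)$ obeys a scalar recursion with multiplier $e^\lambda S_s(a)/S_s(b)$. By Step 1, there is $s_0\in[0,t]$ such that this multiplier is at least $e^g$ for $s<s_0$, and at most $e^{-g}$ for $s_0\le s<t$.

Set the entry to zero at $s_0$, and solve backward and forward from there. Its weighted absolute value at time $s$ is at most

$$\sum_je^{-g|s-j|}e^{-\lambda(t-j)}|(F_j)_{ab}|.$$

Minkowski's inequality gives (15).

**Step 3: the linearized equation.** The curve $(I+uH)*\Pi_s$ has chart velocity $\pi_s(H)$ at $u=0$. The action of $S_s$ sends it to $(I+uH')*(S_s*\Pi_s)$, where $H'=S_sHS_s^{-1}$. By (5), $(\xi',z')=J_s(\pi_s(H),z)$ therefore satisfies

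$$\begin{aligned}\|\xi'-\pi_{s+1}(H')\|_F&\le C\delta(\|H\|_F+\|H'\|_F+\|z\|_{(r)}),\\ \|z'\|_{(r)}&\le C\|H\|_F+C\delta\|z\|_{(r)}.\end{aligned}\tag{16}$$

Given a right-hand side $\mathbf F=(F_s,F^z_s)$, take $H$ from (15) and put $\xi_s=\pi_s(H_s)$. Define $z_s$ by solving the $z$-component of $\mathcal Dw=\mathbf F$ forward from $z_0=0$. This construction is linear in $\mathbf F$. Using $H'_s=H_{s+1}-F_{s+1}$ in (16), we get

$$\|w\|_*\le(C/g)\|\mathbf F\|_*,\qquad\|\mathcal Dw-\mathbf F\|_*\le(C\delta/g)\|\mathbf F\|_*.$$

A Neumann series yields a right inverse of $*$-norm at most $C/g$. Its Euclidean norm is at most $\Lambda_t$.

**Step 4: an unstable vector.** Suppose the run stalls at $t$. Write $\Pi=\Pi_t$, $B=I-S_t$ and $\varepsilon=\|S_t*\Pi-\Pi\|$. Lemma 2(c) gives $\varepsilon/\gamma\le Ck\delta+C\sqrt{c_1}$, which we may take below $1/100$.

Since $(I-S_t*\Pi)S_t\Pi=0$, the matrix $B'=\Pi B\Pi+(I-\Pi)B(I-\Pi)$ satisfies $\|B-B'\|\le\varepsilon$. By Lemma 3, $B'$ has a unit eigenvector $v\in\operatorname{range}\Pi$ with eigenvalue at least $4\gamma$.

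As $\operatorname{rank}B\le k$, Weyl's inequality shows that $B'$ has at most $k$ eigenvalues above $\varepsilon$. One of them belongs to $v$, and $\dim\ker\Pi=r\ge k$. So $B'$ has a unit eigenvector $u\in\ker\Pi$ with eigenvalue in $[0,\varepsilon]$.

Let $\bar u$ be the part of $u$ on the eigenvalues of $B$ that are at most $\gamma$. Let $\bar v$ be the part of $v$ on the eigenvalues that are at least $3\gamma$. Then $\|u-\bar u\|\le2\varepsilon/\gamma$ and $\|v-\bar v\|\le\varepsilon/\gamma$. Thus $H_t=\bar u\bar v^\top$ lies in $\mathcal U$, and both $H_t$ and $\pi_t(H_t)$ are within $0.03$ of $uv^\top$.

All nonzero entries of $H_t$ have $\sigma_a<\sigma_b$. Hence the backward recursion $H_s=S_s^{-1}H_{s+1}S_s$ keeps $\|H_s\|_F\le1$. Put $\xi_s=\pi_s(H_s)$ and solve the homogeneous $z$-equation as in Step 3. By (16), $\|w\|_*\le C$ and $\|\mathcal Dw\|_*\le C\delta$.

Correct $w$ with the right inverse to obtain $e\in\ker\mathcal D$. The correction has $*$-norm at most $C\delta/g\le0.01$, so $e$ has the stated properties. ∎

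### D.2 PROOF OF LEMMA 5

Assume $\xi_t\ne0$ and write $S=S_t$. Put

$$a_s^2=(f_s-f_{s+1}+\tilde f_s-\tilde f_{s+1})/\alpha,\qquad\text{so that}\qquad\sum_{s=t}^{t+K-1}a_s^2\le2c_1\gamma.$$

Let $\mathcal T$ multiply entry $(a,b)$ by $\tau_{ab}\in(0,10]$.

**Step 1: the difference equation.** We show

$$\|\xi_{s+1}-\mathcal T\xi_s\|_F\le C(\delta+a_s)\|\xi_s\|_F+C\delta\|z_s\|_{(r)}.\tag{17}$$

Drop the index $s$. Put $\Pi^\circ=S*\Pi$, $\tilde\Pi^\circ=S*\tilde\Pi$ and $\xi^\circ=(I-\Pi^\circ)\tilde\Pi^\circ$. Since $(I-\Pi^\circ)S\Pi=0$,

$$\xi^\circ=(I-\Pi^\circ)S\xi S^{-1}\tilde\Pi^\circ,\qquad\xi^\circ S\tilde\Pi=(I-\Pi^\circ)S\xi.\tag{18}$$

By (10), $\|\xi^\circ\|_F\le5\|\xi\|_F$. Moreover

$$\xi_{s+1}-\xi^\circ=-\Omega(\tilde\Pi^\circ-\Pi^\circ)+(I-\Pi_{s+1})(\tilde\Omega-\Omega),$$

which by (5) has norm at most $C\delta(\|\xi\|_F+\|z\|_{(r)})$.

By Lemma 2(c), both $\|\Pi^\circ-\Pi\|$ and $\|\tilde\Pi^\circ-\tilde\Pi\|$ are at most $\varepsilon:=C(\delta+a_s)$. From $\Pi S(I-\Pi^\circ)=0$ we get $\|\Pi^\circ S(I-\Pi)\|\le2\varepsilon$, and likewise for the second run. The second identity in (18) then gives $\|\xi^\circ S-S\xi\|_F\le C\varepsilon\|\xi\|_F$.

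Let $P$ project onto the coordinates with $S(a)<1/10$. By (10),

$$\|P\tilde\Pi^\circ\|\le\tfrac12\|P\tilde\Pi\|\le\tfrac12(\|P\tilde\Pi^\circ\|+\varepsilon).$$

So $\|\xi^\circ P\|_F\le\varepsilon\|\xi^\circ\|_F$. We may therefore replace $\xi^\circ S$ by $\xi^\circ S_\flat$, where $S_\flat=\operatorname{diag}(\max\{S(a),1/10\})$. Multiplying on the right by $S_\flat^{-1}$ proves (17).

**Step 2: the difference stays unstable.** Define

$$\psi_{ab}=\min\{(\tau_{ab}-1-\gamma/2)_+,\ \gamma/2\}.$$

Let $\phi_s$ and $v_s^2$ be the mean and variance of $\psi$ under the weights $(\xi_s)_{ab}^2/\|\xi_s\|_F^2$. By hypothesis, $\phi_t\ge15\gamma/32$. We prove by induction that

$$\phi_s\ge\gamma/4,\qquad\|z_s\|_{(r)}\le C_5\|\xi_s\|_F,\tag{19}$$

for a large absolute constant $C_5\ge2C_2$.

Assume (19) at time $s$. The error in (17) is then at most $\theta_s\|\xi_s\|_F$, where $\theta_s=C(\delta+a_s)$ is small. Let $\xi_s^+$ be the part of $\xi_s$ on the entries with $\psi_{ab}>0$. Then $\|\xi_s^+\|_F^2\ge\frac12\|\xi_s\|_F^2$, and so

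$$\tfrac12\|\xi_s\|_F\le\|\xi_{s+1}\|_F\le11\|\xi_s\|_F.$$

Together with (5), this propagates the bound on $z_s$.

For the bound on $\phi_s$, normalize $\|\xi_s\|_F=1$. Expanding the quadratic form of $\psi-\phi_s$ at $\xi_{s+1}$ gives

$$(\phi_{s+1}-\phi_s)\|\xi_{s+1}\|_F^2\ge\operatorname{Cov}(\psi,\tau^2)-20\theta_sv_s-\theta_s^2.$$

Any two entries satisfy $(\psi-\psi')(\tau^2-\tau'^2)\ge(\psi-\psi')^2$, so the covariance is at least $v_s^2$. Consequently

$$\phi_{s+1}-\phi_s\ge cv_s^2-C\delta^2-Ca_s^2.\tag{20}$$

The set $V$ of values of $\psi$ has at most $(k+1)^2$ elements, and $v_s\ge\operatorname{dist}(\phi_s,V)$. For a large constant $C_6$, let $O$ be the $2C_6\delta$-neighborhood of $V$. Let $\chi(\phi)$ be the length of $[0,\phi]\setminus O$.

If $\operatorname{dist}(\phi_s,V)\ge C_6\delta$, the first term in (20) absorbs $C\delta^2$. Otherwise $[\phi_s-C\delta^2,\phi_s]\subset O$. In both cases $\chi(\phi_{s+1})\ge\chi(\phi_s)-Ca_s^2$. Summing,

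$$\phi_{s+1}\ge\phi_t-Ck^2\delta-Cc_1\gamma\ge\gamma/4,$$

where we used $\gamma\ge1/(50k)$ and $\delta\le c_0/k^4$. This closes the induction.

**Step 3: growth.** By (17), (19) and the arithmetic–geometric mean inequality,

$$\frac{\|\xi_{s+1}^+\|_F}{\|\xi_s^+\|_F}\ge1+\frac\gamma2-\sqrt2\,\theta_s\ge1+\frac\gamma4-\frac{Ca_s^2}\gamma.$$

The subtracted terms sum to at most $1/2$ when $c_1$ is small. Hence $\|\xi_{t+K}^+\|_F\ge\frac12(1+\gamma/4)^K\|\xi_t^+\|_F$. Since $\|\xi_{t+K}\|_F\le\sqrt n$, the lemma follows. ∎

### D.3 PROOF OF LEMMA 6

Write $\Lambda=\Lambda_t$ and $\rho=\Lambda^{-10}$. For the fixed schedule, let $\mathcal M$ be the set of all sequences $(x_0,\dots,x_t)$ with $x_{s+1}=G_s(x_s)$ and the prescribed $Z_0$. Such a sequence is determined by $\Pi_0$. Haar measure on $\Pi_0$ thus induces a measure $\mu$ on $\mathcal M$ of mass at most one.

Let $\mathcal B\subset\mathcal M$ consist of the sequences of runs that have this schedule and stall at $t$ for $K$ steps. We must bound $\mu(\mathcal B)$. Let $U(x)$ be the ball of radius $\rho$ in $\mathcal M$ for the metric

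$$\Big(\sum_s\tfrac12\|\Pi_s-\tilde\Pi_s\|_F^2+\|Z_s-\tilde Z_s\|_F^2\Big)^{1/2}.$$

**Step 1: flattening.** Fix $x\in\mathcal B$ and use the charts of Section 4.2.2 along $x$. Their differential at $0$ is an isometry for this metric. Near the center, the charts and their inverses have first and second derivatives bounded by $Cn^C$.

In these charts $\mathcal M$ is the zero set of $\mathcal C(w)=(w_{s+1}-G_s(w_s))_{s<t}$, whose derivative at $0$ is $\mathcal D$. For $C_3$ large, the following are at most $\Lambda$ on the ball $\|w\|\le20\rho$:

- the dimension of $w$;
- the second derivative of $\mathcal C$, by Lemma 2;
- the norm of the pseudoinverse $\mathcal D^\dagger$, by Lemma 4;
- the gradient of the logarithm of the Haar density, this density being proportional to $\det(I+\xi_0^\top\xi_0)^{-n_2/2}$.

Let $\mathcal K=\ker\mathcal D$, with projector $P_{\mathcal K}$, and define

$$\Theta(w)=P_{\mathcal K}w+\mathcal D^\dagger\mathcal C(w).$$

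Then $\Theta'(0)=I$, and $\|\Theta'-I\|\le\Lambda^{-7}$ on this ball. So $\Theta$ is a diffeomorphism onto a set containing the ball of radius $10\rho$, and it identifies $\mathcal M$ locally with $\mathcal K$.

Next we compute the density of $\mu$ on $\mathcal K$. The map $w\mapsto(\xi_0,\mathcal C(w))$ is block triangular with Jacobian determinant one. In the coordinates $\Theta(w)=(q,q^\perp)\in\mathcal K\oplus\mathcal K^\perp$, it reads $(q,q^\perp)\mapsto(\xi_0,\mathcal Dq^\perp)$. Hence

$$|\det(\partial\xi_0/\partial q)|=\text{const}\cdot|\det\Theta'|^{-1}.$$

On this patch, $\mu$ is therefore a constant multiple of Lebesgue measure on $\mathcal K$, up to a factor $1\pm\Lambda^{-5}$. Distances agree with Euclidean distances up to a factor $1\pm\Lambda^{-6}$. Since $\dim\mathcal K\le\Lambda$,

$$0<\mu(U(x'))\le2\mu(U(x))\qquad\text{for all }x'\in U(x).\tag{21}$$

**Step 2: thinness.** Let $e\in\mathcal K$ be the vector of Lemma 4, with last block $(\xi,z)$. Take two points of $\mathcal B$ in the patch whose $\Theta$-coordinates differ by $ue$, with $u\in\mathbb R$. Their chart coordinates differ by $u(e+O(\Lambda^{-6}))$. At time $t$ this gives

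$$(I-\Pi_t)\tilde\Pi_t=u(\xi+O(\Lambda^{-6})),\qquad\tilde Z_t-Z_t=u(z+O(\Lambda^{-6})).$$

Lemma 5 applies and yields $|u|\le C\sqrt n\,e^{-\gamma K/8}$.

Within the patch, each line parallel to $e$ thus meets $\Theta(\mathcal B)$ in a set of diameter at most $\Lambda^2e^{-\gamma K/8}$. The ratio of the volumes of the unit balls in dimensions $d-1$ and $d$ is at most $d$. Integrating over the lines gives

$$\frac{\mu(\mathcal B\cap U(x'))}{\mu(U(x'))}\le\frac{C\Lambda^3e^{-\gamma K/8}}{\rho}\qquad\text{for all }x'\in U(x).\tag{22}$$

**Step 3: averaging.** By (21), Fubini's theorem and (22),

$$\begin{aligned}\mu(\mathcal B)&=\int_{\mathcal B}\int_{U(x)}\frac{d\mu(x')\,d\mu(x)}{\mu(U(x))}\\&\le2\int\frac{\mu(\mathcal B\cap U(x'))}{\mu(U(x'))}\,d\mu(x')\le\Lambda^{14}e^{-\gamma K/8}.\end{aligned}$$

The last integral runs over the points $x'$ that lie in $U(x)$ for some $x\in\mathcal B$. ∎

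## E PROOF OF THE MAIN THEOREM

By Lemma 3 and (6), non-halving steps can occur only on a deterministic set of $J\le Ck\ell$ levels. A schedule up to time $t$ is determined by the number of such steps on each level. So at most $(t+2)^J$ schedules are possible. Put

$$\Sigma_t=14\log\Lambda_t+(J+2)\log(t+2)+\log(1/p).$$

Apply Lemma 6 and sum over these schedules and over $t\ge1$. With probability at least $1-p$, there is no $t$ at which the run stalls for $\lceil8\Sigma_t/\gamma\rceil$ steps. We work on this event.

Fix a horizon $T$ and a level $\alpha$. The non-halving steps $s<T$ on this level are consecutive. Discard the first one, and cut the rest into blocks of length $\lceil8\Sigma_T/\gamma\rceil+\lceil1/\gamma\rceil$.

Every complete block lowers the loss by more than $c_1\gamma\alpha$. Otherwise one of its first $\lceil1/\gamma\rceil$ steps would lower the loss by at most $c_1\gamma^2\alpha$, and an excluded stall would begin at that step.

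The loss on this level is at most $\alpha$, so there are at most $1/(c_1\gamma)$ complete blocks. The level therefore has at most $C\nu(\alpha)^2\Sigma_T$ non-halving steps. By (6), the total number before time $T$ is at most $C_7k^2\ell\,\Sigma_T$, where $C_7$ does not depend on $c_2$.

From the definitions,

$$\Sigma_T\le28\beta T+Ck\ell\log(T+2)+C\log(n/p).$$

Choose $c_2\le1/(112C_7)$. The number of non-halving steps is then at most

$$\frac T4+Ck^3\ell^2\log(T+2)+Ck^2\ell\log\frac np\le\frac{T+T_0}2.$$

The last inequality uses $A\log(T+2)\le T/4+CA\log(2A)$ for $A\ge1$, and $\ell\le C\log n$.

At least $(T-T_0)/2$ of the first $T$ steps thus halve the damping. By Lemma 2(b),

$$f_T\le\alpha_T\le2^{-(T-T_0)/2}f_0.$$

Finally, the RIP gives $(1-\delta)\|E_T\|_F^2\le2f_T$ and $2f_0\le(1+\delta)\|X_\star\|_F^2$, which yields the error bound. ∎
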